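# Wasserstein error bounds for the statistical finite element method by coupling

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When the forcing in a partial differential equation is uncertain, so is the solution. The statistical finite element method of Girolami et al. [1] models the forcing as a Gaussian field, takes the law of the finite element (FE) solution as a prior, and conditions this prior on sensor data. It is then natural to ask how far the resulting distributions lie from those that an exact solver would give.

Papandreou's report [2] addresses this question for an elliptic problem in the plane. Its Theorems 4.1 and 4.2 state that, on a mesh of size $h$, the two priors and the two posteriors are within Wasserstein distance $\mathcal O(h)$. The proofs compare covariance operators. They use the Procrustes description of the distance, the Powers–Størmer inequality and a series of trace-norm estimates.

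We prove both theorems by comparing samples instead. Giving both solvers *the same forcing* bounds the distance between the priors in one line, with the better rate $\mathcal O(h^2)$. Giving them also *the same sensor noise* bounds the distance between the posteriors in two short paragraphs.

Two steps of [2] need repair. First, its proofs use $H^2$ regularity, which does not follow from its numbered assumptions. We list this hypothesis explicitly and show that both theorems are false without it. Second, its posterior proof treats point evaluation as a bounded operator on $L^2$, which it is not. A pointwise FE error bound is needed instead, and we prove one with no additional condition on the mesh.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 proves the two theorems and Section 5 concludes. The Appendix contains the proof of the pointwise bound, followed by two examples on which the proofs do not depend.

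## 2 Overview of Background Material

The closest work is the sequel to [2] by Papandreou, Cockayne, Girolami and Duncan [3]. It obtains the rate $h^2$ for the priors, again through the Procrustes metric, so that rate is not new here. Its posterior theorem concerns one linear functional of the solution at a time, and its Remark 3 leaves the distance between the full posteriors open. Karvonen, Cirak and Girolami [4] analyse the posterior mean, taking pointwise FE bounds as a hypothesis. Sanz-Alonso and Waniorek [5] bound the discretisation error of posterior means and covariances for bounded observation operators.

The tools we use are known. Coupling two Gaussian fields through common randomness is standard; see [6] for an application to Matérn priors, and [7, Chapter 9] for mean-square FE error bounds. The formula that turns a prior sample into a posterior sample is Matheron's rule. Wilson et al. [8, Section 6.1] used it to obtain Wasserstein bounds when an approximate prior sample is updated with the exact kernel. We follow their idea, with the difference that here the update is approximate too.

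On the deterministic side, the $L^2$ estimate is the classical argument of Céa, Aubin and Nitsche [9]. For the pointwise estimate we combine the Morrey–Campanato device of telescoping averages with Widman's hole-filling trick [10]. Local energy estimates on graded meshes appear in [11], and a related discrete Meyers estimate in [12]. We claim no novelty for either FE estimate, and prove both so that no difficulty is left inside a citation.

## 3 General Framework

### 3.1 The boundary value problem

Consider
$$\mathcal Lu:=-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,$$
where $f\sim\mathcal N(\bar f,K)$ is a Gaussian element of $L^2(\Omega)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_E$ for the norm of $L^2(E)$. Our first three assumptions are Assumptions 2–4 of [2].

**Assumption 1** $0<a_{\min}\le a\le a_{\max}<\infty$ almost everywhere.

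**Assumption 2** $\Omega\subset\mathbb R^2$ is a bounded, open, convex polygon.

**Assumption 3** The meshes are triangulations of $\Omega$ whose angles are bounded below uniformly in $h$. Here $h$ is the largest of the diameters $h_T$ of the triangles $T$.

Put $b(u,w)=\int_\Omega a\nabla u\cdot\nabla w$. For $g\in L^2(\Omega)$, let $\mathcal L^{-1}g\in H^1_0(\Omega)$ be the weak solution, so that $b(\mathcal L^{-1}g,w)=(g,w)$ for all $w\in H_0^1(\Omega)$.

**Assumption 4** $\mathcal L^{-1}$ is bounded from $L^2(\Omega)$ to $H^2(\Omega)$.

*Remark.* The report attributes Assumption 4 to convexity and invokes it as an assumption in its inequality (53). It follows from Assumptions 1 and 2 when $a$ is Lipschitz [13, Theorem 3.2.1.2]. Section 6.2 shows that it cannot simply be omitted. ♦

The notation $\lesssim$ hides a constant that depends only on $\Omega$, $a$ and the angle bound.

### 3.2 The two priors

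Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$. The FE solution $\mathcal L_h^{-1}g\in V_h$ is defined by $b(\mathcal L_h^{-1}g,\chi)=(g,\chi)$ for all $\chi\in V_h$. In the notation of [2], $\mathcal L_h^{-1}=\Phi^*A^{-1}\mathcal I$. Using a single random forcing $f$, set
$$u_1=\mathcal L^{-1}f,\qquad u_2=\mathcal L_h^{-1}f .$$
The laws $\nu_i=\mathcal N(m_i,\Sigma_i)$ of the $u_i$ are the true prior and the FE prior of [2, (43)–(46)].

For a random element $X$ of a separable Hilbert space, write $\|X\|_{\rm ms}=(\mathbb E\|X\|^2)^{1/2}$. The Wasserstein distance between measures on $L^2(\Omega)$ is, by definition,
$$W(\mu,\nu)=\inf\{\|X-X'\|_{\rm ms}: X\sim\mu,\ X'\sim\nu\}.\tag{1}$$

### 3.3 Conditioning on sensor data

Fix sensors $y_1,\dots,y_s\in\Omega$ and put $Su=(u(y_1),\dots,u(y_s))^T$. Using a single noise vector $\boldsymbol\delta\sim\mathcal N(0,\epsilon^2I)$, independent of $f$ and with $\epsilon>0$, set
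$$Y_i=Su_i+\boldsymbol\delta .$$
Since $H^2(\Omega)$ and $V_h$ embed in $C(\bar\Omega)$, the pair $(u_i,Y_i)$ is a bounded linear image of $(f,\boldsymbol\delta)$. It is therefore jointly Gaussian.

For a random vector $Y$ in $\mathbb R^s$, let $\operatorname{Cov}(X,Y)=\mathbb E[(X-\mathbb EX)(Y-\mathbb EY)^T]$, regarded as an operator with domain $\mathbb R^s$. This expression is bilinear, and by Cauchy–Schwarz
$$\|\operatorname{Cov}(X,Y)\|_{\rm op}\le\|X\|_{\rm ms}\|Y\|_{\rm ms}.\tag{2}$$
Put $\Gamma_i=\operatorname{Cov}(u_i,Y_i)$ and $B_i=\operatorname{Cov}(Y_i,Y_i)\ge\epsilon^2I$. The posterior given the reading $Y_i=\mathbf v$ is
$$\nu_i^{\mathbf v}=\mathcal N\big(m_i+\Gamma_iB_i^{-1}(\mathbf v-Sm_i),\ \Sigma_i-\Gamma_iB_i^{-1}\Gamma_i^*\big).\tag{3}$$
These are the measures of [2, (23)–(25)], where $\Gamma_i$ is written $\Sigma_iS^*$.

## 4 Error Bounds for the Elliptic Problem

### 4.1 Deterministic estimates

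Let $\Pi_h$ denote piecewise linear interpolation at the vertices. We take from FE theory only two scaling facts about a single triangle [9, Sections 3.1–3.2]. For $z\in H^2(T)$ and affine $q$,
$$\|z-\Pi_hz\|_T+h_T\|\nabla(z-\Pi_hz)\|_T+h_T\max_T|z-\Pi_hz|\lesssim h_T^2\|z\|_{H^2(T)},\tag{4}$$
$$h_T|\nabla q|\lesssim\max_T|q|\lesssim h_T^{-1}\|q\|_T.\tag{5}$$

**Proposition 4.1.** Let Assumptions 1–4 hold, let $g\in L^2(\Omega)$, and put $e=\mathcal L^{-1}g-\mathcal L_h^{-1}g$. Then:

(a) $\|\nabla e\|\lesssim h\|g\|$ and $\|e\|\lesssim h^2\|g\|$.

(b) $|e(y)|\lesssim h\|g\|$ for every $y\in\Omega$ with $\operatorname{dist}(y,\partial\Omega)>\Lambda h$, where $\Lambda$ depends only on the angle bound.

*Proof:* Let $u=\mathcal L^{-1}g$ and $z=\mathcal L^{-1}e$. Since $b(e,\cdot)$ vanishes on $V_h$, (4) and Assumption 4 give
$$\|\nabla e\|^2\lesssim b(e,u-\Pi_hu)\lesssim h\|\nabla e\|\|g\|,\qquad \|e\|^2=b(e,z-\Pi_hz)\lesssim h\|\nabla e\|\|e\|.$$
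This proves (a). If $y\in T$, applying (5) to $\Pi_he=e-(u-\Pi_hu)$ and using (4) and (a) gives $|e(y)|\lesssim h^2h_T^{-1}\|g\|$. This proves (b) for quasi-uniform meshes, where $h_T$ is comparable to $h$. Assumption 3 also allows strongly graded meshes, and Section 6.1 proves (b) in that generality. ■

### 4.2 The distance between the priors

**Theorem 4.1.** Under Assumptions 1–4,
$$W(\nu_1,\nu_2)\lesssim h^2\big(\|\bar f\|^2+\operatorname{tr}K\big)^{1/2}.$$
In particular, $W(\nu_1,\nu_2)\le\gamma h+\mathcal O(h^2)$ for every $\gamma>0$, and $\nu_2$ converges weakly to $\nu_1$ as $h\to0$.

*Proof:* Apply Proposition 4.1(a) to each realisation of $f$. By (1),
$$W^2(\nu_1,\nu_2)\le\mathbb E\|u_1-u_2\|^2\lesssim h^4\,\mathbb E\|f\|^2=h^4\big(\|\bar f\|^2+\operatorname{tr}K\big).$$
Convergence in mean square implies convergence in distribution. ■

### 4.3 The distance between the posteriors

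**Theorem 4.2.** Let Assumptions 1–4 hold and fix $\mathbf v\in\mathbb R^s$. There is a constant $\kappa$, independent of $h$, such that for all sufficiently small $h$,
$$W(\nu_1^{\mathbf v},\nu_2^{\mathbf v})\le\kappa h .$$
Moreover, $\nu_2^{\mathbf v}$ converges weakly to $\nu_1^{\mathbf v}$ as $h\to0$.

*Proof:* Following Matheron's rule, set
$$\tilde u_i=u_i+\Gamma_iB_i^{-1}(\mathbf v-Y_i).\tag{6}$$
This variable is Gaussian and has the mean in (3). Its covariance is $\Sigma_i-2\Gamma_iB_i^{-1}\Gamma_i^*+\Gamma_iB_i^{-1}B_iB_i^{-1}\Gamma_i^*$, which is the covariance in (3). Hence $\tilde u_i\sim\nu_i^{\mathbf v}$.

We compare the ingredients of (6) for $i=1,2$. The noise cancels in $Y_1-Y_2=S(u_1-u_2)$, so Proposition 4.1 gives
$$\Delta:=\|u_1-u_2\|_{\rm ms}+\|Y_1-Y_2\|_{\rm ms}=\mathcal O(h).$$
As $u_1$ and $Y_1$ do not depend on $h$, all the norms $\|u_i\|_{\rm ms}$ and $\|Y_i\|_{\rm ms}$ stay bounded. By bilinearity and (2), $\Gamma_1-\Gamma_2$ and $B_1-B_2$ are $\mathcal O(\Delta)$ in operator norm. So is $B_1^{-1}-B_2^{-1}=B_1^{-1}(B_2-B_1)B_2^{-1}$, because $\|B_i^{-1}\|_{\rm op}\le\epsilon^{-2}$. Thus each of $u_i$, $\Gamma_i$, $B_i^{-1}$ and $\mathbf v-Y_i$ is bounded and changes by $\mathcal O(\Delta)$ between $i=1$ and $i=2$. Exchanging them one at a time in (6) yields
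$$W(\nu_1^{\mathbf v},\nu_2^{\mathbf v})\le\|\tilde u_1-\tilde u_2\|_{\rm ms}=\mathcal O(\Delta)=\mathcal O(h).$$
Weak convergence follows as before. ■

*Remark.* Suppose that $S$ is replaced by a bounded operator $L^2(\Omega)\to\mathbb R^s$, such as a list of local averages. This is the case in which the argument of [2] is valid. Then part (a) of Proposition 4.1 alone gives $\Delta=\mathcal O(h^2)$, so the Appendix is not needed and the same proof yields $W(\nu_1^{\mathbf v},\nu_2^{\mathbf v})=\mathcal O(h^2)$. For point sensors and general $\bar f\in L^2(\Omega)$, the exponent $1$ is optimal (Section 6.3). ♦

## 5 Conclusions

Both theorems of [2] follow from the definition of $W$ once the exact and discrete models share their forcing and their noise. The probabilistic part of the argument needs no formula for the distance between Gaussian measures, no operator square roots and no trace-norm inequalities. It also controls the full posterior measure, and not only its linear functionals.

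The one longer step is deterministic and arises only for point sensors on graded meshes. It has no counterpart in [2], but it cannot be bypassed: Section 6.3 shows that the posterior theorem itself implies an $\mathcal O(h)$ pointwise error bound.

## 6 Appendix

### 6.1 Proof of Proposition 4.1(b) on graded meshes

Normalise $\|g\|=1$ and put $u=\mathcal L^{-1}g$. Write $e=\eta-w$, where $\eta=u-\Pi_hu$ and $w=\mathcal L_h^{-1}g-\Pi_hu\in V_h$. By (4), part (a) and Galerkin orthogonality,
$$|\eta(y)|\lesssim h,\qquad\|w\|\lesssim h^2,\qquad\|\nabla w\|\lesssim h,\qquad b(w,\chi)=b(\eta,\chi)\quad(\chi\in V_h).\tag{7}$$
It remains to show that $|w(y)|\lesssim h$. Let $T_0$ be a triangle containing $y$, let $\rho$ be its diameter, and let $D(r)$ be the closed disc of radius $r$ about $y$.

*Step 1: mesh geometry.* There is $M\ge1$, depending only on the angle bound, such that
$$\text{for } r\ge\rho,\ \text{every triangle that meets } D(r)\text{ lies in }D(Mr).\tag{8}$$
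Indeed, by Assumption 3, triangles with a common vertex have comparable diameters. Let $H$ be the continuous piecewise linear function whose value at each vertex is the largest diameter of a triangle there. Then $H$ is comparable to $h_T$ on each $T$, and $|\nabla H|\lesssim1$ by (5). For $x\in T\cap D(r)$, convexity gives $h_T\lesssim H(x)\lesssim H(y)+r\lesssim r$, which proves (8).

*Step 2: telescoping.* Put $\Lambda=2M^2$, $r_k=\Lambda^k\rho$ and $D_k=D(r_k)$. Let $n\ge0$ be the first index with $r_n\ge h$. Then $r_n\le\Lambda h$, so $D_n\subset\Omega$. For $k\le n$, let $c_k$ be the mean of $w$ on $D_k$ and let $t_k=\|\nabla w\|_{D_k}$. By (5), Poincaré's inequality on a disc, and (7),
$$|w(y)-c_0|\lesssim\frac{\|w-c_0\|_{T_0}}{\rho}\lesssim t_0,\qquad |c_{k-1}-c_k|\lesssim\frac{\|w-c_k\|_{D_k}}{r_{k-1}}\lesssim t_k,\qquad|c_n|\lesssim\frac{\|w\|}{h}\lesssim h.$$
Hence
$$|w(y)|\lesssim h+\sum_{k=0}^nt_k.\tag{9}$$

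*Step 3: hole filling.* Fix $k<n$. Put $r=r_k$ and $A=D_{k+1}\setminus D_k$, and let $c$ be the mean of $w$ on the annulus $A$. Choose a $(1/r)$-Lipschitz function $\varphi$ with values in $[0,1]$, equal to $1$ on $D(Mr)$ and to $0$ outside $D(2Mr)$. Set
$$\chi=\Pi_h\big(\varphi\,(w-c)\big)\in V_h.$$
By (8), $\chi=w-c$ on $D_k$ and $\chi=0$ outside $D_{k+1}$.

Fix $x$ in the interior of a triangle $T$. At a vertex $p$ of $T$, the affine function $\chi-\varphi(x)(w-c)$ has absolute value
$$|\varphi(p)-\varphi(x)|\,|w(p)-c|\le\min(1,h_T/r)\,\big(|w(x)-c|+h_T|\nabla w(x)|\big).$$
So (5) gives $|\nabla\chi(x)|\lesssim|\nabla w(x)|+|w(x)-c|/r$. Poincaré's inequality on $A$, whose shape is fixed, now gives $\|\nabla\chi\|_A\lesssim\|\nabla w\|_A$. In particular $\|\nabla\chi\|\lesssim t_{k+1}$. Also $\|\nabla\eta\|_{D_{k+1}}\lesssim r_k$, by (4) and (8). Testing (7) with $\chi$, we obtain
$$a_{\min}t_k^2\le b(\eta,\chi)-\int_Aa\nabla w\cdot\nabla\chi\lesssim r_kt_{k+1}+\big(t_{k+1}^2-t_k^2\big).$$
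Thus $(1+C)t_k^2\le C(t_{k+1}^2+r_kt_{k+1})$ for some constant $C\lesssim1$. With $\theta=\sqrt{C/(1+C)}<1$, this implies
$$t_k\le\theta\,(t_{k+1}+r_k).$$
Summing over $k<n$ gives $(1-\theta)\sum_{k\le n}t_k\le t_n+\sum_{k<n}r_k\lesssim h$. By (9), $|w(y)|\lesssim h$. ■

### 6.2 Failure of both theorems without Assumption 4

Rough coefficients are known to slow FE convergence; see [14] for one-dimensional examples. Here is an explicit example on $\Omega=(0,1)^2$. Put
$$\beta(t)=2+\sum_{j\ge1}2^{-j}\cos(2\pi8^jt)\in[1,3],\qquad a(x)=1/\beta(x_1).$$
Choose a smooth $p$ with $p(1-t)=-p(t)$ and $p=1$ on $[0,\frac14]$, and let $U(t)=\int_0^tp\beta$. By symmetry $U(1)=0$. Then $m_1=U(x_1)\sin\pi x_2$ lies in $H_0^1(\Omega)$ and solves the problem with the bounded forcing $\bar f=(\pi^2U/\beta-p')(x_1)\sin\pi x_2$.

Divide $\Omega$ into squares of side $8^{-k}$, $k\ge1$, and cut each along a diagonal. Assumptions 1–3 hold. The function $\psi=\cos(2\pi8^kx_1)\mathbf 1_{\{x_1<1/4\}}$ has integral zero on every triangle, because $\int_0^1\cos2\pi t\,dt=\int_0^1t\cos2\pi t\,dt=0$. It is therefore orthogonal to the piecewise constant function $\partial_1m_2$. With $e=m_1-m_2$, we get
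$$\|\nabla e\|\ge(\partial_1e,\psi)=(\partial_1m_1,\psi)=\frac{2^{-k}}{4\pi},\qquad \|\bar f\|\|e\|\ge(\bar f,e)=b(e,e)\ge\tfrac13\|\nabla e\|^2.$$
By Jensen's inequality, $W$ is at least the distance between the means. Hence $W(\nu_1,\nu_2)\ge\|e\|\ge ch^{2/3}$ for some $c>0$ and every $K$, so the $\mathcal O(h)$ bound for the priors fails. For $K=0$ the posteriors equal the priors, so the posterior bound fails too. ■

### 6.3 Necessity of the pointwise bound and sharpness of Theorem 4.2

Let Assumptions 1–4 hold and take one sensor $y$. Let $f=\bar f+\xi g_0$, where $\xi$ is standard normal and $(\mathcal L^{-1}g_0)(y)\ne0$, so that $\Gamma_1\neq0$. Put $\ell_h(g)=(\mathcal L^{-1}g-\mathcal L_h^{-1}g)(y)$. For the reading $\mathbf v=m_1(y)$, the means in (3) differ by $m_1-m_2-\Gamma_2B_2^{-1}\ell_h(\bar f)$. Since $\Gamma_2B_2^{-1}\to\Gamma_1B_1^{-1}\neq0$, there is $c>0$ such that, for small $h$,
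$$W(\nu_1^{\mathbf v},\nu_2^{\mathbf v})\ge c\,|\ell_h(\bar f)|-\mathcal O(h^2).\tag{10}$$
An $\mathcal O(h)$ bound for the posteriors therefore entails an $\mathcal O(h)$ bound for the FE error at the sensor.

Now let $a=1$, $\Omega=(0,1)^2$ and $y=(\frac13,\frac23)$. Use squares of side $2^{-k}$, cut parallel to $(1,1)$. Then $y$ is always the centroid of a triangle $T$. A rescaled smooth bump $z$ supported inside $T$ has $z(y)=1$ and $\|\mathcal Lz\|\lesssim h^{-1}$. Its FE approximation is zero, because $\int_T\nabla z=0$. Hence $\|\ell_h\|_{\rm op}\gtrsim h$.

The uniform boundedness principle, applied to $h^{-1}|\log h|\,\ell_h$, gives $\bar f\in L^2(\Omega)$ with $|\ell_h(\bar f)|\ge h/|\log h|$ for infinitely many of these meshes. By (10), the distance between the posteriors is then not $\mathcal O(h^{1+\alpha})$ for any $\alpha>0$. ■
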